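# A Converse Quadratic Lyapunov Theorem for Multiplex PI Consensus in Networks of Lipschitz Nonlinear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiplex proportional-integral control, the integral layer is wired independently of the rest of the network. We determine when this freedom is available for heterogeneous agents with $C^1$, globally Lipschitz dynamics. The agents are coupled through their full states over undirected weighted layers, and the network may contain any number of copies of a given group of agents. The answer is one number $\alpha$: the best global growth rate about the consensus equilibrium that a quadratic form shared by all agents can certify. Without a leader, and at a nondegenerate equilibrium, $\alpha<0$ gives global consensus for every connected integral layer. If $\alpha>0$, some finite network fails; when the group is linearly stable, it does so by sustaining a periodic oscillation. The leaderless case $\alpha=0$ is left open. With a constant leader, $\max\{\alpha,0\}$ is the exact threshold for the strength of the proportional layer. As an application, the QUAD constant gives the exact threshold for leader-following formation control with arbitrary offsets.

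## 1 Introduction

Diffusive coupling alone cannot, in general, bring different agents to exact agreement in the presence of constant disturbances. Distributed integral action removes the residual error [2,10]. Burbano and di Bernardo [6] proposed placing the proportional and integral actions on different graphs. For heterogeneous linear agents, they gave conditions under which *every* connected integral layer, with *any* gain, produces consensus. This matters whenever the integral layer is not ours to choose. In a power grid, for instance, it is the transmission network.

Their proof uses a quadratic form that is the same at every node. So do the many results on nonlinear networks that assume the QUAD condition [9]. Such hypotheses are usually regarded as a convenience, and with reason. A globally stable nonlinear system need not have a quadratic Lyapunov function, and proportional coupling preserves contraction in non-Euclidean norms [1]. One might therefore expect better Lyapunov functions to extend the freedom of the integral layer to many more agents.

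In this paper we show that they cannot, if the guarantee is to hold at every network size. We take a group of agents with $C^1$, globally Lipschitz dynamics and interconnect copies of it by full-state PI coupling over undirected weighted graphs. Let $\alpha$ be the best growth rate about the consensus equilibrium certified by a shared quadratic form. We prove the following.

- In leaderless networks with a nondegenerate equilibrium, all connected integral layers work if $\alpha<0$, and some layer fails if $\alpha>0$ (Theorem 7).
- With a constant leader and $\kappa\ge0$, all networks whose proportional layer has strength greater than $\kappa$ reach consensus if and only if $\alpha\le\kappa$ (Corollary 9).
- For leader-following formations with arbitrary offsets, the same equivalence holds with the QUAD constant in place of $\alpha$ (Corollary 11).

Sufficiency is standard, and the contribution is necessity. It cannot be obtained by linearization. We exhibit a globally contracting agent such that every PI network of its copies is locally exponentially stable, yet some of these networks oscillate forever.

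### 1.1 Relevant previous work

Passivity gives sufficient conditions for agreement under dynamic couplings [4,7], including recent plug-and-play conditions [16]. Part i) of Theorem 7 is the argument of these works and of [6].

Less is known about necessity. Colgate and Hogan [8] showed that a linear system which is stable against every passive environment is passive. Khong and van der Schaft [14] proved converses for a class of linear time-varying maps, assuming a uniform gain bound against all passive environments. They point to a full state-space version, and to converses for networks, as unresolved. Andrieu, Jayawardhana and Tarbouriech [3] derive a Riemannian metric, in general state dependent, from exponential synchronization. Exact PID gain conditions are known for classes of nonlinear plants [17]; there, necessity comes from a linear member of the class. Peng and Liu [15] distinguish conservatism due to a method from conservatism due to missing information. In their terms, Corollary 9 says that the quadratic method adds none when only the agent types and the proportional strength are known.

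In our setting the agents are fixed and nonlinear, and their environment consists only of their own copies and of links with nonnegative weights. No rate or gain bound is assumed to be uniform over networks.

The use of copies to make a convex test exact comes from the lifting theorem for the structured singular value [5]. It was applied to Zames–Falb multipliers by Kharitenko and Scherer [13], whose work is the closest in method. They fix a linear system and construct a destabilizing nonlinearity, whereas here the nonlinearity is given and the graphs must be constructed. Our last step is a Lyapunov–Schmidt reduction with symmetry, in the manner of [11].

## 2 Preliminaries

We write $\mathbf 1$ for the vector of ones, $\Pi$ for the orthogonal projector onto $\mathbf 1^\perp$, $M^+$ for the pseudoinverse, and $\mathrm{He}\,M=(M+M^*)/2$. States of agents in $\mathbb R^n$ are stored as the rows of a matrix. For real symmetric $P$, we set
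$$\langle X,Y\rangle_P=\operatorname{tr}(XPY^\top)=\textstyle\sum_i x_i^\top Py_i .$$
Integrals without limits are means over $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\hat w_k=\int e^{-\mathrm iks}w(s)\,ds$.

A set *positively spans* a real vector space if every vector is a nonnegative combination of its elements. In finite dimension, this means that no nonzero linear functional is nonpositive on the set. A finite subset then has the same property, which survives small perturbations. Moreover, some combination of that subset with strictly positive coefficients vanishes.

**Lemma 1.** *If $C$ has full column rank and $\mathrm{He}(C^*Y)=0$, then $Y=-\mathrm iSC$ for some Hermitian $S$.*

**Proof.** Put $B=\mathrm iY$, so that $C^*B$ is Hermitian. Take $S=BC^++(BC^+)^*-(C^+)^*C^*BC^+$. Then $SC=B$. ∎

**Definition 2.** Let $\mathcal G$ be a family of maps $\mathbb R^{N\times n}\to\mathbb R^{N\times n}$ that vanish at $0$ and share a Lipschitz constant. A matrix $P\succeq0$ *certifies the rate* $a$ if
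$$\langle X,G(X)\rangle_P\le a\langle X,X\rangle_P\qquad\text{for all }X\text{ and all }G\in\mathcal G. \tag{1}$$
The *quadratic index* $\alpha(\mathcal G)$ is the infimum of the rates certified by matrices $P\succ0$.

Call a subspace $\mathcal V\subseteq\mathbb R^n$ *invariant* if each $G$ preserves the set $\mathcal V^N$ of matrices with rows in $\mathcal V$. The next lemma disposes of singular certificates.

**Lemma 3.** *If $a<\alpha(\mathcal G)$, there is an invariant subspace $\mathcal V\neq0$ on which no nonzero positive semidefinite form certifies the rate $a$.*

**Proof.** Subtracting $aX$ from each map, assume $a=0$. Choose a nonzero invariant $\mathcal V$ of least dimension on which the index is positive, and identify it with $\mathbb R^n$. Suppose a nonzero $P\succeq0$ certifies the rate $0$. Then $\mathcal V_1=\ker P$ is nonzero and proper.

For $X\in\mathcal V_1^N$ and any $Y$, inequality (1) at $X+tY$ gives $t\langle Y,G(X+tY)\rangle_P\le0$. Letting $t\to0^\pm$ shows that $G(X)P=0$. Thus $\mathcal V_1$ is invariant, and by minimality its index is at most $0$.

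Given $\delta>0$, let $P_1$ be positive definite on $\mathcal V_1$, zero on $\mathcal V_1^\perp$, and certify $\delta$ on $\mathcal V_1$. Split $X=X_1+X_2$ along $\mathcal V_1\oplus\mathcal V_1^\perp$. The Lipschitz bound gives constants $c,c'>0$ with
$$\langle X,G(X)\rangle_{P_1}\le\delta\langle X,X\rangle_{P_1}+c\|X_1\|\|X_2\|\le2\delta\langle X,X\rangle_{P_1}+c'\langle X,X\rangle_P .$$
Hence $P_1+c'P/(2\delta)\succ0$ certifies $2\delta$. As $\delta$ is arbitrary, the index on $\mathcal V$ is at most $0$, a contradiction. ∎

### 2.1 Algebraic graph theory

A *Laplacian* is a real symmetric matrix with zero row sums and nonpositive off-diagonal entries. A *pinned Laplacian* is a Laplacian plus a nonnegative diagonal matrix, which describes links to a leader.

We need a finite graph whose first $K$ modes imitate a vibrating string, with exactly integer frequencies after a small shift.

**Lemma 4.** *For every $K\ge1$ and $\delta>0$, there are an integer $R>1/\delta$, a number $\eta\in(0,\frac12)$, an $R\times R$ Laplacian $T$, and real vectors $\phi_1,\dots,\phi_K\perp\mathbf 1$ with $\|\phi_k\|^2=R/2$, such that:*

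*a) on $\mathbf 1^\perp$, the matrix $T+2\eta I$ has the simple eigenvalues $k^2$, $1\le k\le K$, with eigenvectors $\phi_k$, and no other eigenvalue is the square of an integer;*

*b) $\frac1R\sum_{r=1}^R|\phi_k(r)-\cos k\theta_r|^2\le\delta$, where $\theta_r=\pi(r-\frac12)/R$.*

**Proof.** See Appendix A. ∎

## 3 Problem statement and multiplex PI control

A *module* is a group of $N$ agents,
$$\dot x_i=f_i(x_i)+b_i-\textstyle\sum_j\mathcal L_{C,ij}x_j+u_i,\qquad x_i\in\mathbb R^n. \tag{2}$$
The $b_i$ are constant disturbances. The matrix $\mathcal L_C$ contains the physical couplings and any proportional layer already installed in the group. Individual agents may be unstable. We abbreviate (2) as $\dot X=F(X)+U$; the particular form of $F$ plays no role.

**Assumption A1.** $F$ is $C^1$ and its derivative is bounded.

A *network* consists of $m\ge1$ copies of the module. Its state is $X\in\mathbb R^{mN\times n}$, and maps defined on a module act on each copy separately. The multiplex PI law, with the gains absorbed into the weights, is
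$$U=-\mathcal L_P(X-\mathbf 1x_\infty^\top)+Z,\qquad\dot Z=-\mathcal L_I(X-\mathbf 1x_\infty^\top). \tag{3}$$
We treat two cases together.

- *Leaderless.* Both layers are Laplacians, so $x_\infty$ cancels from (3). The integral states satisfy $\mathbf 1^\top Z=0$. We put $Q=\Pi$.
- *Pinned.* Both layers are pinned Laplacians, $x_\infty$ is the constant state of the leader, and $Z$ is unrestricted. We put $Q=I$.

The *strength* $\lambda(\mathcal L)$ of a layer is the largest $\kappa$ with $\mathcal L\succeq\kappa Q$. It is the algebraic connectivity in the first case and the smallest eigenvalue in the second. Integral layers are always assumed *connected*, meaning $\lambda(\mathcal L_I)>0$.

**Assumption A2** (leaderless case only). The map $x\mapsto F(\mathbf 1x^\top)^\top\mathbf 1$ vanishes at $x_\infty$ and has a nonsingular derivative there.

For linear agents and undirected $\mathcal L_C$, A2 is the nonsingularity of the average matrix assumed in [6].

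**Definition 5.** A network *reaches consensus* if the equilibrium $X=\mathbf 1x_\infty^\top$, $Z=-F(\mathbf 1x_\infty^\top)$ is globally asymptotically stable.

Allowing arbitrary $Z(0)$ amounts to starting the integrators at zero and adding arbitrary constant disturbances, of zero sum in the leaderless case. The problem is to decide when consensus is reached for every $m$ and every integral layer.

## 4 Convergence Analysis

### 4.1 Consensus equilibrium and error dynamics

From now on $X$ denotes the deviation from $\mathbf 1x_\infty^\top$. Put $G(X)=F(\mathbf 1x_\infty^\top+X)-F(\mathbf 1x_\infty^\top)$ and $W=Z+F(\mathbf 1x_\infty^\top)$. Then
$$\dot X=G(X)-\mathcal L_PX+W,\qquad\dot W=-\mathcal L_IX,\qquad QW=W. \tag{4}$$
Let $\alpha$ be the quadratic index of $G$ on one module. Let $\alpha_0$ be the largest real part of an eigenvalue of $DG(0)$. Linearizing (1) gives $\alpha_0\le\alpha$.

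### 4.2 Energy balance of waves

A strong integral layer behaves like an elastic medium. On a string, a waveform $w$ produces the standing wave $w(\tau+\theta)+w(\tau-\theta)$. We measure what a vector field $g$ feeds into each harmonic of this wave.

Let $\mathcal W_K$ be the space of zero-mean trigonometric polynomials $w:\mathbb T\to\mathbb R^{N\times n}$ of degree at most $K$. Define
$$y_k(w)=\iint e^{-\mathrm iks}g\big(w(s)+w(s')\big)\,ds\,ds',\qquad\Phi_k(w)=\mathrm{He}\big(\hat w_k^*\,y_k(w)\big). \tag{5}$$
Each $\Phi_k(w)$ is a Hermitian $n\times n$ matrix. The key fact is that, without a quadratic certificate, finitely many harmonics can be balanced all at once.

**Lemma 6.** *Let $g:\mathbb R^{N\times n}\to\mathbb R^{N\times n}$ be $C^1$ with bounded derivative, with $g(0)=0$ and $Dg(0)$ Hurwitz. Suppose that no nonzero $P\succeq0$ certifies the rate $0$ for $g$. Then, for some $K$, the tuples $(\Phi_1(w),\dots,\Phi_K(w))$, $w\in\mathcal W_K$, positively span the space of $K$-tuples of Hermitian matrices.*

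**Proof.** See Appendix B. ∎

### 4.3 Main Result

**Theorem 7.** *Assume A1, and also A2 in the leaderless case.*

*i) Suppose that $\alpha<0$ in the leaderless case, or that $\lambda(\mathcal L_P)>\alpha$ in the pinned case. Then the network reaches consensus, whatever its size and its integral layer.*

*ii) In either case, let $0\le\kappa<\alpha$. Then some finite network with $\lambda(\mathcal L_P)\ge\kappa$ does not reach consensus. If $\kappa\ge\alpha_0$, it can be chosen to have a periodic solution along which the agents disagree. Moreover, $\mathcal L_P$ can be taken arbitrarily close to $\kappa Q$ in spectral norm.*

**Proof.** i) Choose $P\succ0$ certifying a rate below $0$, or below $\lambda(\mathcal L_P)$, respectively. The function $V=\langle X,X\rangle_P+\langle W,\mathcal L_I^+W\rangle_P$ is positive definite and radially unbounded on the state space. Since $\mathcal L_I^+\mathcal L_I=Q$,
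$$\dot V=2\langle X,G(X)\rangle_P-2\langle X,\mathcal L_PX\rangle_P\le-c\|X\|^2$$
for some $c>0$. If $X\equiv0$, then $W\equiv0$ by (4). LaSalle's principle concludes.

ii) First let $\kappa<\alpha_0$. Take $m=2$, $\mathcal L_P=\kappa Q$ and $\mathcal L_I=Q$. On states that are opposite in the two copies, the linearization has the eigenvalues $s$ with $s+1/s=\mu-\kappa$, where $\mu$ is an eigenvalue of $DG(0)$. For $\operatorname{Re}\mu>\kappa$ these have $\operatorname{Re}s>0$, so the equilibrium is unstable.

Now let $\alpha_0\le\kappa<\alpha$. Fix any $\nu\in(0,\alpha-\kappa)$ and put
$$g(X)=G(X)-(\kappa+\nu)X .$$
Apply Lemma 3 with $a=\kappa+\nu$. States with all rows in $\mathcal V$ are invariant under (4). Both A2 and the Hurwitz property of $Dg(0)$ pass to the restriction. We may therefore assume $\mathcal V=\mathbb R^n$, so that $g$ satisfies the hypotheses of Lemma 6.

*Step 1: balancing the harmonics on finite strings.* Take $K$ from Lemma 6, and finitely many $w_\ell\in\mathcal W_K$ whose tuples positively span. Add further waveforms, if needed, so that $\sum_\ell\hat w_{\ell,k}^*\hat w_{\ell,k}\succ0$ for each $k\le K$. For a string as in Lemma 4, define
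$$X_r[w](\tau)=4\operatorname{Re}\sum_{k=1}^K\phi_k(r)\hat w_ke^{\mathrm ik\tau},\qquad\tilde y_k(w)=\frac1R\sum_{r=1}^R\phi_k(r)\int e^{-\mathrm ik\tau}g(X_r[w](\tau))\,d\tau .$$
As $\delta\to0$, Lemma 4b), the Lipschitz bound and the convergence of Riemann sums give
$$\tilde y_k(w)\to\iint\cos(k\theta)\,e^{-\mathrm ik\tau}g\big(w(\tau+\theta)+w(\tau-\theta)\big)\,d\tau\,d\theta=y_k(w).$$
Here we used evenness in $\theta$, and then the measure-preserving substitution $(s,s')=(\tau+\theta,\tau-\theta)$.

Fix $\delta$ so small that positive spanning persists with $\tilde y_k$ in place of $y_k$. This fixes $R,\eta,T$ and the $\phi_k$. There are then $c_\ell>0$ with
$$\textstyle\sum_\ell c_\ell\,\mathrm{He}\big(\hat w_{\ell,k}^*\tilde y_k(w_\ell)\big)=0,\qquad1\le k\le K.$$

For a large integer $d_0$, list each $w_\ell$ exactly $\lfloor c_\ell d_0\rfloor$ times, and relabel the list $w_1,\dots,w_d$. Stack the blocks $\hat w_{\ell,k}$ into $C_k\in\mathbb C^{dN\times n}$, and the blocks $\tilde y_k(w_\ell)$ into $Y_k$. As $d\to\infty$, we have $\mathrm{He}(C_k^*Y_k)=O(1)$, and the entries of $C_k^+=(C_k^*C_k)^{-1}C_k^*$ are $O(1/d)$. Hence the Hermitian matrix
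$$D_k=(C_k^+)^*\,\mathrm{He}(C_k^*Y_k)\,C_k^+$$
has entries $O(d^{-2})$. Lemma 1, applied to $Y_k-D_kC_k$, gives a Hermitian $S_k$ with
$$(D_k-\mathrm iS_k)C_k=Y_k. \tag{6}$$

*Step 2: the layers.* Let $J=2K+1$. The network has *active* copies indexed by $(j,r,\ell)\in\mathbb Z_J\times\{1,\dots,R\}\times\{1,\dots,d\}$, and $m_0$ *idle* copies. Matrices defined on the active agents are extended by zero. Let $\Pi_a$ be the projector $\Pi$ of the $JRdN$ active agents. Put
$$e_k=\sqrt{2/(JR)}\,\big(e^{2\pi\mathrm ijk/J}\phi_k(r)\big)_{j,r},\qquad E_k=e_k\otimes I_{dN}.$$
Since $2k\not\equiv0\pmod J$, the columns of $E_1,\bar E_1,\dots,E_K,\bar E_K$ are orthonormal. They are also orthogonal to $\mathbf 1$. For Hermitian $M_1,\dots,M_K$, the matrix
$$[M_k]:=2\operatorname{Re}\textstyle\sum_{k=1}^KE_kM_kE_k^*$$
is therefore real and symmetric, has zero row sums, and maps $E_k$ to $E_kM_k$.

The entries of $[D_k]$ are $O(d^{-2})$. Fix $d$ so large that they are smaller in modulus than $\nu/(2JRdN)$.

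We introduce tuning parameters $\Delta_k\in\mathbb C^{dN\times n}$, and define Hermitian matrices $D_k^\Delta,S_k^\Delta$ by
$$D_k^\Delta-\mathrm iS_k^\Delta=D_k-\mathrm iS_k+\Delta_kC_k^+ .$$
With $\Lambda_0=I_J\otimes T\otimes I_{dN}+\eta\Pi_a+\eta Q$ and $\Lambda_1=[kS_k^\Delta]$, set
$$\mathcal L_P=\kappa Q+\nu\Pi_a+[D_k^\Delta],\qquad\mathcal L_I=\varepsilon^{-2}\Lambda_0+\varepsilon^{-1}\Lambda_1. \tag{7}$$

Between active agents, the off-diagonal entries of $\Pi_a$ equal $-1/(JRdN)$. Hence there is a bounded open neighbourhood $\mathcal O$ of $\Delta=0$, independent of $m_0$, with the following properties.

- For $\Delta\in\mathcal O$, the matrix $\mathcal L_P-\kappa Q$ is a Laplacian of norm at most $2\nu$.
- For $\Delta\in\mathcal O$ and small $\varepsilon>0$, the matrix $\mathcal L_I-\varepsilon^{-2}\eta Q$ is a Laplacian.

So (7) defines admissible layers with $\lambda(\mathcal L_P)\ge\kappa$.

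On active vectors whose sums over $r$ vanish, $\Lambda_0$ acts as $T+2\eta I$. On the orthogonal complement its spectrum lies in $[0,2\eta]\subset[0,1)$. Thus
$$\ker(\Lambda_0-k^2I)=\begin{cases}\mathbb C^J\otimes\phi_k\otimes\mathbb C^{dN},&1\le k\le K,\\0,&k>K.\end{cases} \tag{8}$$

*Step 3: the equations of a periodic solution.* Let $\mathcal S$ be the permutation given by $(\mathcal SX)_{j,r,\ell}=X_{j+1,r,\ell}$ that fixes the idle copies. It commutes with $G$, $\Lambda_0$, $\Lambda_1$ and $\mathcal L_P$. Call a real function $X$ on $\mathbb T$ *rotating* if $\mathcal SX(\tau)=X(\tau+2\pi/J)$, that is, if $\mathcal S\hat X_k=e^{2\pi\mathrm ik/J}\hat X_k$ for all $k$.

With $\beta=\sqrt{2JR}$, the function
$$X^0(\tau)=2\beta\operatorname{Re}\textstyle\sum_{k=1}^KE_kC_ke^{\mathrm ik\tau}$$
is rotating. Its block $(j,r,\ell)$ is $X_r[w_\ell](\tau+2\pi j/J)$. Consequently
$$E_k^*\,\widehat{g(X^0)}_k=\beta Y_k. \tag{9}$$

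Let $\mathcal B$ be the Banach space of continuous rotating functions $\xi$ with $\hat\xi_0=0$ and $E_k^*\hat\xi_k=0$ for $1\le k\le K$. In the time $\tau=t/\varepsilon$, we seek a solution
$$X=\mathbf 1\bar x^\top+X^0+\xi,\qquad\bar x\in\mathbb R^n,\quad\xi\in\mathcal B .$$
Define $W=\varepsilon^{-1}X'-G(X)+\mathcal L_PX$, at first as a distribution. Comparing Fourier coefficients, (4) holds provided that
$$(\Lambda_0-k^2I)\hat\xi_k=\mathrm i\varepsilon k\rho_k,\qquad\rho_k:=\widehat{G(X)}_k-\mathcal L_P\hat X_k+\frac{\mathrm i}k\Lambda_1\hat X_k\qquad(k\ne0), \tag{10}$$
and that
$$\mathbf 1^\top\widehat{G(X)}_0=0\ \text{ (leaderless)},\qquad\bar x=0\ \text{ (pinned)}. \tag{11}$$
Such a solution is classical: $W'=-\varepsilon\mathcal L_IX$ is continuous, and then so is $X'$.

The columns of $\rho_k$ lie in the eigenspace of $\mathcal S$ for $e^{2\pi\mathrm ik/J}$. For $1\le k\le K$, their projection on the kernel (8) is therefore $E_kE_k^*\rho_k$. From $E_k^*\hat X_k=\beta C_k$ and (6),
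$$E_k^*\rho_k=E_k^*\widehat{g(X)}_k-\beta(D_k^\Delta-\mathrm iS_k^\Delta)C_k=E_k^*\widehat{g(X)}_k-\beta(Y_k+\Delta_k).$$
Since $\rho_{-k}=\bar\rho_k$, equation (10) follows from
$$\xi=\varepsilon\sum_{k\ne0}\mathrm ik(\Lambda_0-k^2I)^+\rho_k\,e^{\mathrm ik\tau}, \tag{12}$$
$$\Delta_k=\beta^{-1}E_k^*\widehat{g(X)}_k-Y_k,\qquad1\le k\le K. \tag{13}$$

*Step 4: solving them.* The sequence $(\rho_k)\in\ell^2$ is a $C^1$ function of $(\xi,\bar x,\Delta)$, and $\|k(\Lambda_0-k^2I)^+\|=O(1/|k|)$. By the Cauchy–Schwarz inequality, the sum in (12) defines a $C^1$ map into $\mathcal B$.

At $\varepsilon=0$, (12) gives $\xi=0$. In the leaderless case, (11) then reads
$$h(\bar x)+m_0^{-1}h_a(\bar x)=0 .$$
Here $h(\bar x)=G(\mathbf 1\bar x^\top)^\top\mathbf 1$ is the contribution of one idle copy. The $C^1$ function $h_a$ comes from the active copies and does not depend on $m_0$. We have $h(0)=0$, and $Dh(0)$ is nonsingular by A2. So for large $m_0$ there is a nondegenerate root $\bar x$, which tends to $0$ as $m_0\to\infty$.

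Equation (13) involves only active copies. By (9), the value of $\Delta$ it prescribes also tends to $0$. Fix $m_0$ so that this value lies in $\mathcal O$. In the pinned case, simply take $m_0=0$, $\bar x=0$ and $\Delta=0$.

At this solution, the derivative of (12), (11), (13) with respect to $(\xi,\bar x,\Delta)$ is block triangular with invertible diagonal blocks. The implicit function theorem gives a solution with $\Delta\in\mathcal O$ for every small $\varepsilon>0$. It is a $2\pi\varepsilon$-periodic solution of (4) with the layers (7).

Finally, $E_1^*\hat X_1=\beta C_1\ne0$ and $E_1^*\mathbf 1=0$, so the agents disagree. Since $\nu$ may be arbitrarily small, the proof is complete. ∎

**Remark 8.**

- Part ii) needs little dynamical information. If $\kappa\ge\max\{\alpha_0,0\}$ and no network with $\lambda(\mathcal L_P)\ge\kappa$ has a nonconstant periodic orbit, then every rate above $\kappa$ has a global quadratic certificate.
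- In the leaderless case, $\alpha<0$ if and only if, for all small $\delta>0$, every network reaches consensus with $G(X)+\delta X$ in place of $G(X)$.
- Some growth assumption is indispensable. The agent $f(x)=(-x_1+x_2^3,\,-x_2)$ satisfies (1) for no $P\succ0$ and no finite $a$. Yet every network of its copies reaches consensus, being a cascade of two stable linear networks.

**Corollary 9.** *Let $f_1,\dots,f_N$ be $C^1$ with bounded Jacobians, let $x_\infty$ be the state of the leader, and let $\kappa\ge0$. The following are equivalent.*

*a) Every pinned network of otherwise uncoupled agents of these types, in any numbers, reaches consensus whenever $\lambda(\mathcal L_P)>\kappa$.*

*b) For every $a>\kappa$ there is $P\succ0$ such that, for all $i$ and $x$,*
$$(x-x_\infty)^\top P\big(f_i(x)-f_i(x_\infty)\big)\le a\,(x-x_\infty)^\top P(x-x_\infty).$$

**Proof.** Under b), any such population is a module of index at most $\kappa$, and Theorem 7i) applies. If b) fails, the module with one agent of each type has $\alpha>\kappa$. Apply Theorem 7ii) with a strength in $(\kappa,\alpha)$. ∎

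For a linear module, let $M=\operatorname{diag}\{A_i\}-\mathcal L_C\otimes I_n$. Then (1) is the matrix inequality
$$(I_N\otimes P)M+M^\top(I_N\otimes P)\preceq2a\,(I_N\otimes P). \tag{14}$$
The conditions of [6] imply (14) with $P=I$ and some $a<0$. In the linear case, failure already occurs on sparse unweighted integral layers.

**Corollary 10.** *Let $G$ be linear and $0\le\kappa<\alpha$. There are arbitrarily large, exponentially unstable leaderless networks with $\mathcal L_P=\kappa\Pi$ and $\mathcal L_I=\sigma_I\mathcal L$, where $\mathcal L$ is the Laplacian of a connected unweighted graph. The gain $\sigma_I$ and the bound on the degrees do not depend on the size.*

**Proof.** We first find an unstable network whose integral layer is a weighted complete graph. For $\kappa<\alpha_0$ this was done in the proof of Theorem 7.

Otherwise, take $\nu$ and $g$ as there. Now $y_1(w)=g(\hat w_1)$. Lemma 6 and homogeneity give a stack $C$ of full column rank with $\mathrm{He}(C^*g(C))=0$. By Lemma 1, $g(C)=-\mathrm iSC$. Triple the number of copies, and put
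$$E=3^{-1/2}(e^{2\pi\mathrm ij/3})_j\otimes I,\qquad\Lambda_1=2\operatorname{Re}(ESE^*),\qquad\mathcal L_I=\sigma^2\Pi+\sigma\Lambda_1 .$$
For large $\sigma$, all weights are positive.

The nonzero eigenvalues of (4) are the points $s$ at which the operator $sI+\mathcal L_I/s+\kappa\Pi-G$ is singular. Put $s=\mathrm i\sigma+\mu$ and let $\sigma\to\infty$. The block along $\mathbf 1$ is $\mathrm i\sigma I+O(1)$, and the off-diagonal blocks are bounded. So the Schur complement on $\mathbf 1^\perp$ tends, locally uniformly in $\mu$, to
$$(2\mu+\kappa)I-\mathrm i\Lambda_1-\Pi G .$$
At $\mu=\nu/2$ this limit annihilates $EC$. By Hurwitz's theorem on zeros, there is an eigenvalue with positive real part for large $\sigma$.

Instability survives small changes of the weights. We may thus take them to be $\sigma_Ik_{ij}$, with positive integers $k_{ij}$. For any $u\ge\max\{3,\max k_{ij}\}$, take $u$ copies of this network. Join the copies of agent $i$ to those of agent $j$ by a $k_{ij}$-regular bipartite graph, and join the copies of agent $1$ in a ring. The resulting graph is connected, and its degrees do not depend on $u$. States that agree in all $u$ copies obey the original unstable dynamics. ∎

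### 4.4 Control Algorithm

Under A1 and A2, the results suggest the following design steps.

- **S1.** Find $x_\infty$ and form $G$.
- **S2.** Minimize $a$ in (1) over $P\succ0$. For linear modules, use bisection on (14).
- **S3.** With a leader, choose $\lambda(\mathcal L_P)>\alpha$. Without one, modify the module by local feedback or internal proportional links until $\alpha<0$.
- **S4.** Deploy any connected integral layer.

Apart from the case of equality, S3 cannot be relaxed without restricting the layers or the network size.

### 4.5 Examples

*An oscillation on a ring.* Let
$$A_1=\begin{bmatrix}-17&12\\0&-1\end{bmatrix},\quad A_2=\begin{bmatrix}-1&0\\-12&-17\end{bmatrix},\quad p=\begin{bmatrix}1\\3\end{bmatrix},\quad q=\begin{bmatrix}3\\-1\end{bmatrix}.$$
Both matrices are row diagonally dominant with margin $1$. So every proportionally coupled network of these agents is contracting in the maximum norm, even on directed or switching graphs.

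However, $A_1p=p+6q$ and $A_2q=q-6p$. For every symmetric $P$, this gives
$$p^\top P(A_1-I)p+q^\top P(A_2-I)q=0. \tag{15}$$
Hence the pair has $\alpha\ge1$, and $P=I$ shows that $\alpha=1$.

Place $A_1,A_2,A_2,A_1$, in this order, on an integral ring with all weights equal to $108$, and take $\mathcal L_P=\Pi$. Substitution verifies the periodic solution
$$x_1=-x_4=p\cos18t,\qquad z_1=-z_4=-18p\sin18t-6q\cos18t,$$
$$x_2=-x_3=q\sin18t,\qquad z_2=-z_3=18q\cos18t+6p\sin18t .$$

*An oscillation that linearization cannot detect.* Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $0$ for $\|x\|\le1$ and to $1$ for large $\|x\|$, with $\|x\|\|\nabla\chi(x)\|\le1/100$. A slowly varying function of $\log\|x\|$ will do. Consider identical agents with $x_\infty=0$ and
$$f(x)=A_1x+\chi(x)(A_2-A_1)x. \tag{16}$$
The spectral norm of $A_2-A_1$ is $20$, so $Df(x)$ is within $0.2$ of a convex combination of $A_1$ and $A_2$. Thus $f$ is globally contracting in the maximum norm, at rate at least $0.7$.

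Near the origin $f(x)=A_1x$, and $A_1$ alone has index $-1$. By Theorem 7i), *every* network of these agents is locally exponentially stable.

On the other hand, testing (1) at small multiples of $p$ and large multiples of $q$ gives $\alpha\ge1$, by (15). So for each $\kappa\in[0,1)$, some network with $\lambda(\mathcal L_P)\ge\kappa$ has a periodic solution on which the agents disagree.

### 4.6 Discussion

Theorem 7 concerns guarantees over a class of networks, and a particular network may well converge when $\alpha>0$. For nonlinear agents, the layers we construct are dense and tuned, the integral gain is large, and we give no bound on the number of copies. Corollary 10 provides sparse integral layers only for linear modules.

In the leaderless case, the theorem settles whether a given module, with its internal proportional layer, tolerates all further PI interconnections, provided $\alpha\neq0$. Suppose instead that one requires $\lambda(\mathcal L_P)\ge\kappa>0$ across the whole network. Then $\kappa\ge\alpha$ remains necessary, but it need not be sufficient, since a Laplacian does not act on the average state.

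## 5 Application to formation control

Consider identical agents $\dot x_i=f(x_i)+b_i+u_i$ that must settle at prescribed points $r_i$. We use the pinned law (3) with the errors $x_i-r_i$. The usual design assumption [9] is the QUAD inequality
$$(x-y)^\top P\big(f(x)-f(y)\big)\le a\,(x-y)^\top P(x-y)\qquad\text{for all }x,y .$$
Let $\alpha_Q$ be the infimum of the numbers $a$ for which it holds with some constant $P\succ0$.

**Corollary 11.** *Let $f$ be $C^1$ with bounded Jacobian, and let $\kappa\ge0$. Then $\alpha_Q\le\kappa$ if and only if every formation, of any size, is globally asymptotically stable for all pinned layers with $\lambda(\mathcal L_P)>\kappa$ and $\lambda(\mathcal L_I)>0$.*

**Proof.** The error of an agent with target $r$ is governed by $G_r(x)=f(r+x)-f(r)$, and $\alpha_Q$ is the index of the family $\{G_r\}$. If $\alpha_Q\le\kappa$, Theorem 7i) applies.

Otherwise, choose $a\in(\kappa,\alpha_Q)$ and take $\mathcal V$ from Lemma 3. Every positive semidefinite form of trace one on $\mathcal V$ violates (1) for some $G_r$. By compactness, finitely many targets $r_1,\dots,r_N$ suffice for all these forms. No $P\succ0$ then certifies $a$ for the module with these targets, so its index exceeds $\kappa$. Apply Theorem 7ii) with a strength in $(\kappa,a)$. ∎

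### 5.1 Illustrative example

For the agent (16), we have $\alpha_Q\ge\alpha\ge1$, while $P=I$ gives $\alpha_Q\le1.2$. A proportional strength above $1.2$ therefore secures every formation under every integral layer. No strength below $1$ does, although each agent is contracting on its own.

## 6 Conclusions

For $C^1$, globally Lipschitz agents under full-state PI coupling, the quadratic index decides, up to the boundary case, whether the integral layer can be chosen freely at every network size. The obstruction is global: a missing quadratic certificate can be turned into a persistent oscillation even when every linearized network is stable.

Three questions remain open. One is whether sparse integral layers suffice for the nonlinear converse. Another is the exact leaderless threshold under a network-wide bound on algebraic connectivity. The third is the corresponding converse for coupling through outputs.

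## Appendix A. Proof of Lemma 4

Let $R>2K$ and $\vartheta=\pi/R$. For $c\in\mathbb R^K$ with $\|c\|_1\le\frac12$, let $T(c)$ be the Laplacian of the path whose edge $\{r,r+1\}$ has weight
$$\vartheta^{-2}\Big(1+\textstyle\sum_{l=1}^Kc_l\cos2lr\vartheta\Big).$$
The matrix $T(0)$ has the eigenvectors $\psi_k=(\cos k\theta_r)_r$, with $\|\psi_k\|^2=R/2$ for $1\le k<R$. The eigenvalues are $\mu_k=4\vartheta^{-2}\sin^2(k\vartheta/2)$, which tend to $k^2$ as $R\to\infty$.

On $\mathbf 1^\perp$, write $T(c)=T(0)^{1/2}(I+B(c))T(0)^{1/2}$. Then $B$ is linear in $c$ and $\|B(c)\|\le\|c\|_1$. The increments of $\psi_k$ are proportional to $\sin kr\vartheta$. So, for $k\le K$,
$$\frac{\psi_k^\top B(c)\psi_k}{\|\psi_k\|^2}=\frac2R\sum_{l=1}^Kc_l\sum_{r=1}^{R-1}\sin^2(kr\vartheta)\cos(2lr\vartheta)=-\frac{c_k}2 .$$
Moreover,
$$T(c)^{-1}=T(0)^{-1}-T(0)^{-1/2}B(c)T(0)^{-1/2}+O(\|c\|^2).$$

For large $R$, the matrices $T(0)^{-1}$ are uniformly bounded, and their $K$ largest eigenvalues are simple and uniformly isolated. First-order perturbation theory for simple eigenvalues [12] therefore gives, with constants independent of $R$,
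$$\mu_k(c)=\mu_k(1-c_k/2)+O(\|c\|^2).$$
The corresponding unit eigenvectors move by $O(\|c\|)$.

The equations $\mu_k(c)=k^2-3\eta$, $1\le k\le K$, take the form
$$c_k=2\big(1-(k^2-3\eta)/\mu_k\big)+O(\|c\|^2),$$
with a continuous right-hand side. Fix a sufficiently small cube about $0$. For large $R$ and small $\eta>0$, the right-hand side maps the cube into itself, so Brouwer's theorem gives a solution. If the cube is small enough, the suitably scaled eigenvectors $\phi_k$ satisfy b).

The Laplacian $T(c)+\eta\Pi$ has strictly negative off-diagonal entries. After adding $2\eta I$, its eigenvalues on $\mathbf 1^\perp$ are $1,4,\dots,K^2$ and others greater than $K^2$. Let $T$ be $T(c)+\eta\Pi$ plus a small positive multiple of the projector onto $\{\mathbf 1,\phi_1,\dots,\phi_K\}^\perp$. This moves the other eigenvalues off the squares, and $T$ is still a Laplacian. ∎

## Appendix B. Proof of Lemma 6

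Suppose the conclusion fails. Then for every $K$ there are Hermitian matrices $P_1,\dots,P_K$, depending on $K$ and not all zero, with
$$\textstyle\sum_k\operatorname{tr}\big(P_k\Phi_k(w)\big)\le0\qquad\text{for all }w\in\mathcal W_K. \tag{B.1}$$
From these we extract a single quadratic certificate.

*Step 1: each $P_k$ is positive semidefinite.* Take $w=2t\operatorname{Re}(\Xi e^{\mathrm iks})$ with $\Xi\in\mathbb C^{N\times n}$, and let $t\to0$. This gives
$$\operatorname{Re}\operatorname{tr}\big(P_k\,\Xi^*\,Dg(0)[\Xi]\big)\le0 .$$
So $\operatorname{tr}(P_k\Xi^*\Xi)$ is nonincreasing along $\dot\Xi=Dg(0)[\Xi]$. All solutions tend to zero, hence this form is nonnegative.

*Step 2: the low harmonics control the high ones.* For each real $P\succeq0$ of trace one, there is $X$ with $\langle X,g(X)\rangle_P>0$. Since $g(X)=\int_0^1Dg(tX)[X]\,dt$, we have $\langle X,Dg(tX)[X]\rangle_P>0$ for some $t$. By compactness, there are $\gamma>0$ and finitely many real pairs $(X_\ell,\Xi_\ell)$ such that, for every real $P\succeq0$,
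$$\max_\ell\operatorname{tr}(PH_\ell)\ge2\gamma\operatorname{tr}P,\qquad H_\ell:=\mathrm{He}\big(\Xi_\ell^\top Dg(X_\ell)[\Xi_\ell]\big). \tag{B.2}$$
The $H_\ell$ are real. So (B.2) also holds for Hermitian $P\succeq0$, by passing to $\operatorname{Re}P$.

Let $\mathcal I\subset\mathbb T$ be an arc of small normalized measure $p$. Choose a zero-mean trigonometric polynomial $v_\ell$ that is close in $L^2$ to $\frac12(1-1_{\mathcal I}/p)X_\ell$. Then $v_\ell(s)+v_\ell(s')$ is close to $X_\ell$ outside a set of small measure. Because $Dg$ is bounded and continuous, the operator
$$\mathcal J_\ell=\iint Dg\big(v_\ell(s)+v_\ell(s')\big)\,ds\,ds'$$
can be made as close to $Dg(X_\ell)$ as we wish. Let $K_0$ bound the degrees of the $v_\ell$.

For $k>K_0$, put $w^{\ell,k}(s)=v_\ell(s)+2t\,\Xi_\ell\cos ks$. Its $k$-th Fourier coefficient is $t\Xi_\ell$. As $k\to\infty$, the pair $(s,ks)$ equidistributes on $\mathbb T^2$. Hence $y_k(w^{\ell,k})$ tends to
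$$\int_{\mathbb T^4}e^{-\mathrm i\theta}g\big(v_\ell(s)+v_\ell(s')+2t\,\Xi_\ell(\cos\theta+\cos\theta')\big)=t\,\mathcal J_\ell[\Xi_\ell]+o(t),$$
where the integral is the mean over $(s,s',\theta,\theta')$.

Choose first the $v_\ell$, then a small $t>0$, and then $K_1\ge K_0$, so that in spectral norm
$$\|t^{-2}\Phi_k(w^{\ell,k})-H_\ell\|\le\gamma\qquad\text{for all }\ell\text{ and all }k>K_1 .$$
The matrices $\Phi_j(w^{\ell,k})$ with $j\le K_0$ are bounded independently of $k$. Those with $j>K_0$ and $j\ne k$ vanish. Insert $w^{\ell,k}$ in (B.1), with $\ell$ chosen by (B.2) for $P=P_k$. We obtain
$$\operatorname{tr}P_k\le c\textstyle\sum_{j\le K_0}\operatorname{tr}P_j,\qquad K_1<k\le K, \tag{B.3}$$
where $c$, $K_0$ and $K_1$ do not depend on $K$.

*Step 3: passing to all harmonics.* By (B.3), for $K>K_1$ we may normalize $\sum_{j\le K_1}\operatorname{tr}P_j=1$. All the $P_k$ are then bounded uniformly in $k$ and $K$. A diagonal subsequence, as $K\to\infty$, gives a bounded sequence $(P_k)_{k\ge1}$ of positive semidefinite matrices, not all zero. It satisfies (B.1) for every zero-mean trigonometric polynomial.

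Now $y_k(w)$ is the $k$-th Fourier coefficient of
$$(\mathcal Aw)(s)=\int g\big(w(s)+w(s')\big)\,ds',$$
and $\mathcal A$ is Lipschitz on $L^2$. By Parseval's identity, the sum in (B.1) is continuous in $w\in L^2$. So (B.1) holds for every zero-mean $w\in L^2$.

*Step 4: testing with short pulses.* Let $\mathcal I$ be an arc of irrational normalized measure $p$. The Fourier coefficients $\zeta_k$ of its indicator satisfy $|\zeta_k|=|\sin\pi kp|/(\pi k)\ne0$ for $k\ge1$.

For any $X\in\mathbb R^{N\times n}$, take $w=(1_{\mathcal I}-p)X$. Then $\mathcal Aw$ equals a constant plus $1_{\mathcal I}\,g_p(X)$, where
$$g_p(X)=(1-p)\big[g((1-2p)X)-g(-2pX)\big]+p\big[g((2-2p)X)-g((1-2p)X)\big].$$
Thus $\Phi_k(w)=|\zeta_k|^2\,\mathrm{He}(X^\top g_p(X))$, and (B.1) becomes
$$\langle X,g_p(X)\rangle_{P^{(p)}}\le0,\qquad P^{(p)}=\textstyle\sum_{k\ge1}|\zeta_k|^2\operatorname{Re}P_k .$$
The matrix $P^{(p)}$ is positive semidefinite, nonzero, and independent of $X$.

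As $p\to0$, we have $g_p(X)\to g(X)$. Let $P$ be a limit point of $P^{(p)}/\operatorname{tr}P^{(p)}$. Then $P\succeq0$ has trace one, and $\langle X,g(X)\rangle_P\le0$ for every $X$. This contradicts the hypothesis. ∎
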